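\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pue}{P_{\rm ue}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The best possible upper bound on the probability of undetected error for binary projective codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kl{\o}ve and Luo found the largest probability of undetected error of an $[n,k;q]$ code of full support, that is, of dual distance at least 2. We solve the same problem for binary codes of dual distance at least 3 (projective codes), for every length and dimension. One code is the worst for all symbol error probabilities $p\in(0,1/2)$, and it is unique up to equivalence. The same holds among binary projective codes containing the all-one word. For general $q$, we extend the bound of Kl{\o}ve and Luo to every dual distance; the extension is attained exactly when a certain MDS code exists. We also find, up to a factor depending only on $p$ and $q$, the largest probability that a $q$-ary projective code accepts the received word.
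\end{abstract}

\section*{Upper bounds on $\Pue(C,p)$ for codes $C$ of given dual distance}

Throughout, $n>k\ge1$ and $C$ is an $[n,k;q]$ code, that is, a $k$-dimensional subspace of $F_q^n$. A codeword is sent over the $q$-ary symmetric channel with symbol error probability $p\in[0,(q-1)/q]$, and $\Pue(C,p)$ denotes the probability that a different codeword is received. Write $A_C(z)=\sum_{\mathbf{c}\in C}z^{w(\mathbf{c})}$, where $w$ is the Hamming weight. With
\[z=\frac{p}{(q-1)(1-p)},\qquad t=1-\frac{qp}{q-1},\]
we have, by \cite[Theorems 2.1 and 2.4]{K},
\begin{equation}\label{pue}
\Pue(C,p)+(1-p)^n=(1-p)^nA_C(z)=q^{k-n}A_{C^\perp}(t).
\end{equation}

The \emph{dual distance} of $C$ is the minimum distance of $C^\perp$. It is at least 2 exactly when $C$ has full support. Our starting point is the main theorem of \cite{KL}.

\begin{theorem}[Kl{\o}ve and Luo]\label{old}
Every $[n,k;q]$ code $C$ of dual distance at least 2 satisfies
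\[\Pue(C,p)\le(1-p)^{n-k+1}+(q-1)^{k-n}p^{n-k+1}-(1-p)^n.\]
Up to equivalence, the only code attaining the bound is the direct sum of $F_q^{k-1}$ and a repetition code.
\end{theorem}

This extremal code spends all its redundancy on copies of one symbol. Such repetition is excluded if the dual distance is at least 3, and $C$ is then called \emph{projective}. A binary code is projective when the columns of its generator matrix are non-zero and distinct. Our main result is the exact analogue of Theorem~\ref{old} for these codes.

We identify a non-negative integer with the column vector of its binary digits. For $k\le n\le2^k-1$, let $L_{n,k}$ be the code whose generator matrix has as columns $1,2,4,\ldots,2^{k-1}$ and the first $n-k$ terms of the sequence
\[3,5,6,7,9,10,\ldots\]
of positive integers that are not powers of 2. For $n\le2^{k-1}$, let $L^*_{n,k}$ be spanned by the all-one word and the words of $L_{n-1,k-1}$ with a zero appended.

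Let $r$ be the least positive integer with $2^r-r-1\ge n-k$, and put $M=n-k+r+1$. Let $w_l$ be the number of integers in $\{0,\ldots,M-1\}$ whose digit of value $2^l$ is 1, and define
\[F(z)=1+z^{M-2^{r-1}}+\sum_{l=0}^{r-2}2^{r-l-2}\bigl(z^{w_l}+z^{M-w_l}\bigr).\]

\begin{theorem}\label{main}
Let $C$ be a projective $[n,k;2]$ code, let $p\in[0,1/2]$, and let $z=p/(1-p)$.

\noindent{\rm a)} We have
\[\Pue(C,p)\le\Pue(L_{n,k},p)=(1-p)^{M-1}F(z)-(1-p)^n.\]
\noindent{\rm b)} If $C$ contains the all-one word, then
\[\Pue(C,p)\le\Pue(L^*_{n,k},p)=(1-p)^{M}\bigl\{F(z)+z^MF(1/z)\bigr\}-(1-p)^n.\]
For any given $p\in(0,1/2)$, equality holds in {\rm a)} only if $C$ is equivalent to $L_{n,k}$, and in {\rm b)} only if $C$ is equivalent to $L^*_{n,k}$.
\end{theorem}

For instance, when $n-k=2^r-r-1$, the bound in a) is
\[(1-p)^{2^r-1}+(2^r-1)p^{2^{r-1}}(1-p)^{2^{r-1}-1}-(1-p)^n.\]
By (\ref{pue}), the theorem has a dual form. Among binary linear codes of given length and dimension and of minimum distance at least 3, the worst for error detection is the shortened Hamming code with check columns $1,2,\ldots,M-1$, padded with zeros. Among even-weight codes of minimum distance at least 4, the worst is the extension of such a code by a parity bit, again padded with zeros.

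We prove two further bounds, valid for all $q$. The first contains Theorem~\ref{old} as the case $d=2$.

\begin{theorem}\label{mds}
Let $C$ be an $[n,k;q]$ code of dual distance at least $d\ge2$, and let $\nu=n-k+d-1$. Then
\[\Pue(C,p)\le q^{k-n}\sum_{j=0}^{\nu}\binom{\nu}{j}t^j(1-t)^{\nu-j}q^{\max(0,\,j-d+1)}-(1-p)^n.\]
For any given $p\in(0,(q-1)/q)$, equality holds if and only if $C$ is equivalent to the direct sum of $F_q^{k-d+1}$ and a $[\nu,d-1;q]$ MDS code. In particular, the bound is best possible when $\nu\le q+1$.
\end{theorem}

\begin{theorem}\label{proj}
Suppose that projective $[n,k;q]$ codes exist. Let $\rho$ be the least positive integer with $(q^\rho-1)/(q-1)-\rho\ge n-k$, and let $\nu=n-k+\rho$. For $p\in[0,(q-1)/q)$,
\[(1-p)^{\nu}\le\max_C\Pue(C,p)+(1-p)^n\le\frac{q(q-1)}{t}(1-p)^{\nu+1},\]
where the maximum is over all projective $[n,k;q]$ codes.
\end{theorem}

For $k\ge2$, the bound in Theorem~\ref{old} is at least $p(1-p)^{n-k+1}$. For projective codes, the ratio of the new bounds in Theorems \ref{main} and \ref{proj} to the old one is therefore at most $q(q-1)(1-p)^\rho/(pt)$. For fixed $q$ and $p\in(0,(q-1)/q)$, this ratio tends to zero at least as fast as a negative power of $n-k$.

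\section*{Proof of Theorem \ref{main}}

Let $I_N=\{0,1,\ldots,N-1\}$, viewed as a set of binary vectors. We have $2^{r-1}<M\le2^r$, and the columns defining $L_{n,k}$ are the non-zero elements of $I_M$ and the unit vectors $2^r,\ldots,2^{k-1}$.

There are $2^{r-l-1}$ linear functions on $F_2^r$ whose first non-zero coefficient belongs to the digit $2^l$. Split $I_M$ into consecutive blocks of length $2^{l+1}$ and a shorter remainder. Each of these functions is balanced on every full block. On the remainder it equals the digit $2^l$ or its complement. For $l\le r-2$ and a non-empty remainder, the two cases are equally frequent, since some higher digit is 1 there. So the weights on $I_M$ are enumerated by $F(z)$, and
\[A_{L_{n,k}}(z)=(1+z)^{k-r}F(z),\qquad A_{L^*_{n,k}}(z)=(1+z)^{k-r-1}\bigl\{F(z)+z^MF(1/z)\bigr\}.\]
With (\ref{pue}), this gives the two formulas in the theorem.

We prove the two inequalities together. Let $V=F_2^m$. In the \emph{linear case}, $\mathcal F$ is the space of linear functions $V\to F_2$. In the \emph{affine case}, it is the space of affine functions. Two subsets of $V$ are \emph{equivalent} if an invertible linear map, respectively affine map, takes one to the other. The \emph{weight} of $u\in\mathcal F$ on $X\subseteq V$ is the number of $x\in X$ with $u(x)=1$. For $\beta>0$, put
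\[S_X(u)=\sum_{x\in X}(-1)^{u(x)},\qquad\Phi_\beta(X)=\E\,e^{\beta S_X(u)},\]
where $\E$ is the average over $u\in\mathcal F$. Enlarging $V$ does not change $\Phi_\beta(X)$.

Call $X$ \emph{admissible} if it contains $0$ and spans $V$. For $m+1\le N\le2^m$, let $L(N,m)$ be the admissible set consisting of $1,2,4,\ldots,2^{m-1}$ and the $N-m$ smallest non-negative integers that are not powers of 2.

In a), let $X\subseteq F_2^k$ consist of $0$ and the columns of a generator matrix of $C$, and take the linear case. In b), choose a generator matrix with columns $(1,x)$, $x\in X$, where $0\in X\subseteq F_2^{k-1}$, and take the affine case. Both times $X$ is admissible and
\[\Phi_\beta(X)=2^{-k}e^{\beta|X|}A_C(e^{-2\beta}).\]
The endpoints $p=0$ and $p=1/2$ follow by continuity, so it remains to prove the following statement.

\begin{theorem}\label{sets}
In both cases, if $\beta>0$ and $X\subseteq F_2^m$ is admissible of size $N$, then
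\[\Phi_\beta(X)\le\Phi_\beta(L(N,m)),\]
with equality if and only if $X$ is equivalent to $L(N,m)$.
\end{theorem}

We need five lemmas. The first collects some identities. The next two restrict the structure of a maximizing set, and the last two eliminate a competing family of sets. We write
\[c=\cosh\beta,\quad s=\sinh\beta,\quad\gamma=\cosh2\beta=c^2+s^2,\quad\Psi_b=\E\cosh\bigl(\beta S_{I_b}(u)\bigr).\]
For $v\ne0$, we say that $u$ \emph{separates} $v$ if $u(x+v)=u(x)+1$ for all $x$. Half of the functions in $\mathcal F$ do so. The others form a subspace $\mathcal F_v$, which is the corresponding function space of $V/\langle v\rangle$. The image of $X$ in this quotient is written $X/v$.

\begin{lemma}\label{id}
{\rm a)} If $x$ is not in the span of $X$, then $\Phi_\beta(X\cup\{x\})=c\,\Phi_\beta(X)$.

\noindent{\rm b)} If $v\neq0$ and $X+v=X$, then $\Phi_\beta(X)=\frac12\{1+\Phi_{2\beta}(X/v)\}$.

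\noindent{\rm c)} Let $R$ be a power of 2 and $g=\Phi_\beta(I_R)-1$. Then $g\ge(\cosh R\beta-1)/R$, and
\[\Phi_\beta(I_{R+b})=g\cosh b\beta+\Psi_b\qquad(0\le b\le R).\]
\end{lemma}
\begin{IEEEproof}
In a), $u(x)$ is uniform and independent of the values of $u$ on $X$. In b), $S_X(u)$ is $0$ if $u$ separates $v$, and $2S_{X/v}(u)$ otherwise.

For c), note that $S_{I_R}(u)=0$ unless $u$ is constant on the subspace $I_R$, in which case $|S_{I_b}(u)|=b$. Hence $g$ is $(e^{R\beta}-1)/R$ in the linear case and $(\cosh R\beta-1)/R$ in the affine case. Averaging first over the coefficient of the digit $R$, we get
\[\Phi_\beta(I_{R+b})=\E\bigl[e^{\beta S_{I_R}}\cosh(\beta S_{I_b})\bigr]
=\Psi_b+\E\bigl[(e^{\beta S_{I_R}}-1)\cosh(\beta S_{I_b})\bigr]=\Psi_b+g\cosh b\beta.\]
\end{IEEEproof}

An admissible set is \emph{extremal} if it maximizes $\Phi_\beta$ among the admissible subsets of $V$ of its size. Let
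\[D_v(X)=\{x\in X\mid x+v\notin X\}.\]
The next proof uses compression along $v$, as in \cite{HRY}; see also \cite{GT}. The idea of allowing only compressions that preserve the span comes from \cite{EZ}. What we need is the case of equality.

\begin{lemma}\label{comp}
If $X$ is extremal and $0\ne v\in X+X$, then some $f\in\mathcal F$ separates $v$ and vanishes on $D_v(X)$.
\end{lemma}
\begin{IEEEproof}
Put $D=D_v(X)$ and choose a linear function $\varphi$ with $\varphi(v)=1$. Form $X'$ from $X$ by replacing each $x\in D$ by $x+\varphi(x)v$. Then $|X'|=|X|$, $0\in X'$ and $X'/v=X/v$. Also, $X'$ contains two elements with sum $v$. So $X'$ is admissible.

For $u\in\mathcal F_v$ we have $S_{X'}(u)=S_X(u)$. The other functions in $\mathcal F$ are $u+\varphi$ with $u\in\mathcal F_v$. For these, the pairs $\{x,x+v\}\subseteq X$ cancel, and
\[S_X(u+\varphi)=\sum_{x\in D}(-1)^{u(x)+\varphi(x)},\qquad S_{X'}(u+\varphi)=\sum_{x\in D}(-1)^{u(x)}.\]
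Let $\mathcal B$ be the family of all $B\subseteq D$ such that $\sum_{x\in B}u(x)=0$ for every $u\in\mathcal F_v$. Expanding by means of $e^{\pm\beta}=c\pm s$ and averaging over $u$ gives
\[\Phi_\beta(X')-\Phi_\beta(X)=\frac12\sum_{B\in\mathcal B}c^{|D|-|B|}s^{|B|}\Bigl\{1-(-1)^{\sum_{x\in B}\varphi(x)}\Bigr\}.\]
No term is negative, so all terms vanish by extremality. Now $\mathcal B$ is the dual of the code $\mathcal F_v|_D$, and we have shown that $\varphi|_D$ is orthogonal to it. Hence $\varphi|_D=u|_D$ for some $u\in\mathcal F_v$. Take $f=u+\varphi$.
\end{IEEEproof}

If a function separates $v$, its weight on a set $Y$ is $\frac12|Y\setminus D_v(Y)|$ plus its weight on $D_v(Y)$. This has the following consequence.

\medskip
\noindent$(*)$ \emph{Suppose that $f$ and $h$ separate $v$, that $f$ vanishes on $D_v(Y)$, and that the weight of $h$ on $Y$ is at most that of $f$. Then $y+v\in Y$ for every $y\in Y$ with $h(y)=1$.}
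\medskip

\begin{lemma}\label{seg}
Let $Y\subseteq F_2^l$. Suppose that for every $v\ne0$ some affine function separates $v$ and vanishes on $D_v(Y)$. Then an invertible affine map takes $Y$ to $I_{|Y|}$.
\end{lemma}
\begin{IEEEproof}
We use induction on $l$, the case $l=0$ being trivial. Let $h$ be a non-constant affine function of least weight on $Y$. Put $H_i=h^{-1}(i)$ and $Y_i=Y\cap H_i$. By $(*)$, $Y_1+v\subseteq Y_0$ for every $v$ separated by $h$. So either $Y_1$ is empty, and we put $i=0$, or else $Y_0=H_0$, and we put $i=1$.

For non-zero $v$ not separated by $h$, we have $D_v(Y)=D_v(Y_i)$. Thus the induction hypothesis applies to $Y_i$ in $H_i$. It gives an affine bijection from $H_i$ to the set of vectors with last digit $i$ which takes $Y_i$ to the first $|Y_i|$ of these vectors. Any extension to an affine bijection of $F_2^l$ takes $Y$ to $I_{|Y|}$.
\end{IEEEproof}

For real $y$, define
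\[T(y)=\gamma y-s^2=\tfrac12+\gamma\bigl(y-\tfrac12\bigr).\]

\begin{lemma}\label{gain}
Let $R\ge2$ be a power of 2. Then $\Phi_\beta(I_{R+2})=T(\Phi_\beta(I_R))$, and for $2\le b<R$,
\[c\,\Phi_\beta(I_{R+b+1})-T(\Phi_\beta(I_{R+b}))\ge\frac{s^2\beta^2}{2}\bigl\{(b-1)R-b\bigr\}.\]
\end{lemma}
\begin{IEEEproof}
The identity follows from Lemma~\ref{id}~c) and $\Psi_2=c^2$. By the same lemma, the left side of the inequality is
\begin{equation}\label{two}
g\bigl\{c\cosh((b+1)\beta)-\gamma\cosh b\beta\bigr\}+\bigl\{c\Psi_{b+1}-\gamma\Psi_b+s^2\bigr\}.
\end{equation}
The first brace equals $s\sinh((b-1)\beta)$, which is at least $(b-1)s^2$.

Averaging over affine functions, we have $\Psi_b=\E\prod_{x\in I_b}(c+s(-1)^{u(x)})$. Every product of signs $(-1)^{u(x)}$ has average 0 or 1, so $\Psi_{b+1}\ge c\Psi_b$. (This is the argument behind the first Griffiths inequality for ferromagnets.) The second brace is therefore at least $-s^2(\Psi_b-1)$. Moreover, $\E S_{I_b}^2=b$ and $|S_{I_b}|\le b$, so $\E S_{I_b}^{2j}\le b^{2j-1}$ for $j\ge1$. Together with the lower bound on $g$, this shows that (\ref{two}) is at least
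\[s^2\sum_{j\ge1}\bigl\{(b-1)R^{2j-1}-b^{2j-1}\bigr\}\frac{\beta^{2j}}{(2j)!}.\]
All terms are positive, and the first is the stated bound.
\end{IEEEproof}

\begin{lemma}\label{cone}
If $m\ge1$, $N$ is even and $2m\le N\le2^{m-1}$, then
\[\tfrac12\bigl\{1+\Phi_{2\beta}(L(N/2,m-1))\bigr\}<\Phi_\beta(L(N,m)).\]
\end{lemma}
\begin{IEEEproof}
The assumptions force $m\ge4$. Hence $L(N/2,m-1)$ consists of a segment $I_{M'}$ with $M'\ge3$ and $j\ge0$ unit vectors outside its span. Put $M_0=2M'\ge6$. Then $N=M_0+2j$ and $m=\lceil\log_2M_0\rceil+j$. By Lemma~\ref{id}~a) and b), the left side is the $j$th iterate $T^j(\Phi_\beta(I_{M_0}))$.

Starting with $i_0=0$, define
\[(M_{l+1},i_{l+1})=\begin{cases}(M_l+2,\,i_l)&\text{if $M_l$ is a power of 2,}\\(M_l+1,\,i_l+1)&\text{otherwise,}\end{cases}\]
and put $x_l=c^{i_l}\Phi_\beta(I_{M_l})$. No $M_l$ exceeds a power of 2 by exactly 1, and $i_l\le M_l-6$. Each step increases $M_l+i_l$ by 2 and $\lceil\log_2M_l\rceil+i_l$ by 1. So $L(N,m)$ consists of $I_{M_j}$ and $i_j$ unit vectors outside its span, and $\Phi_\beta(L(N,m))=x_j$. Also $i_j\ge1$, since otherwise $N=M_j>2^{m-1}$.

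With $\delta_l=x_{l+1}-T(x_l)$, we have
\begin{equation}\label{tel}
x_j-T^j(x_0)=\sum_{l=0}^{j-1}\gamma^{j-1-l}\delta_l,
\end{equation}
and we must show that this is positive. Put $\varepsilon_l=c^{i_l}s^2\beta^2/2$. Since $1-c^{-i}\le i\ln c\le i\beta^2/2$,
\begin{equation}\label{cost}
T(c^{i_l}y)=c^{i_l}T(y)+s^2(c^{i_l}-1)\le c^{i_l}T(y)+i_l\varepsilon_l.
\end{equation}
\begin{itemize}
\item Suppose that $M_l$ is not a power of 2. Write $M_l=R+b$, where $R$ is a power of 2 and $2\le b<R$. By Lemma~\ref{gain} and (\ref{cost}),
\begin{equation}\label{pos}
\delta_l\ge\varepsilon_l\{(b-1)R-b-(R+b-6)\}=\varepsilon_l\{(b-2)(R-2)+2\}>0.
\end{equation}
\item Suppose that $M_l=2R$ is a power of 2, so that $R\ge4$. By Lemma~\ref{gain} and (\ref{cost}), $\delta_l\ge-i_l\varepsilon_l$. If $l=0$, this gives $\delta_0\ge0$. If $l\ge1$, then $M_{l-1}=2R-1$ and $\varepsilon_l=c\,\varepsilon_{l-1}\le\gamma\varepsilon_{l-1}$. Using (\ref{pos}) with $b=R-1$, we get
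\[\gamma\delta_{l-1}+\delta_l\ge\varepsilon_l\{(R-3)(R-2)+2-(2R-6)\}=\varepsilon_l\{(R-3)(R-4)+2\}>0.\]
\end{itemize}
Thus every negative term in (\ref{tel}) is outweighed by the term just before it. Since $i_j\ge1$, the first case occurs at least once, and the sum is positive.
\end{IEEEproof}

We can now prove Theorem~\ref{sets}.

\begin{IEEEproof}
We show by induction on $m$, for all $\beta>0$ at once, that an extremal set $X$ of size $N$ is equivalent to $L(N,m)$. This is trivial for $m=0$, so let $m\ge1$.

Let $h\in\mathcal F$ be a non-constant function of least weight $a$ on $X$, and put $X_i=X\cap h^{-1}(i)$. Both parts are non-empty, because $X$ is admissible. In the affine case, translate so that $0\in X_0$. Then $h$ is linear in both cases. Let $H$ be its kernel.

By Lemma~\ref{comp} and $(*)$,
\begin{equation}\label{shift}
X_1+v\subseteq X_0\quad\text{for all }v\in X_0+X_1.
\end{equation}
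Let $U$ be the span of $X_1+X_1$, so that $X_1$ lies in one coset of $U$. By (\ref{shift}), $X_0+U=X_0$, and in particular $U\subseteq X_0$. Every non-zero $v\in U$ therefore lies in $X+X$ and satisfies $D_v(X)=D_v(X_1)$. By Lemma~\ref{comp}, we may apply Lemma~\ref{seg} to $X_1$ inside its coset. We obtain
\begin{equation}\label{top}
X_1=e+\Lambda(I_a),
\end{equation}
where $e\in X_1$ and $\Lambda$ is a linear bijection from $F_2^{\dim U}$ to $U$. We distinguish four cases.

\emph{Case 1: $N>2^{m-1}$.} Then $X+X=V$, so $X_0+X_1=V\setminus H$, and (\ref{shift}) gives $X_0=H$. Extend $\Lambda$ to a linear bijection $F_2^{m-1}\to H$, and then to $V$ by sending $2^{m-1}$ to $e$. This map takes $I_N=L(N,m)$ to $X$.

\emph{Case 2: $N\le2^{m-1}$ and $a=1$.} Then $X_0$ spans $H$, and it is extremal in $H$ by Lemma~\ref{id}~a). By induction it is equivalent to $L(N-1,m-1)$. So $X$ is equivalent to $L(N-1,m-1)\cup\{2^{m-1}\}=L(N,m)$.

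We show that the other two cases do not occur. In both, $a\ge2$ and we put $v=\Lambda(1)$.

\emph{Case 3: $N\le2^{m-1}$ and $a$ is even.} By (\ref{top}), $X+v=X$. The set $X/v$ is admissible of size $N/2$ in a space of dimension $m-1$, so $N\ge2m$. Lemma~\ref{id}~b), the induction hypothesis for $2\beta$, and Lemma~\ref{cone} give $\Phi_\beta(X)<\Phi_\beta(L(N,m))$. This contradicts extremality.

\emph{Case 4: $N\le2^{m-1}$ and $a\ge3$ is odd.} By (\ref{top}), $D_v(X)=\{x\}$ for some $x\in X_1$. In particular, $N$ is odd. The set $X\setminus\{x\}$ still spans $V$, since it contains $U$ and another element of $x+U$. Hence $Y^-=(X\setminus\{x\})/v$ and $Y^+=X/v$ are admissible, of sizes $(N-1)/2$ and $(N+1)/2$.

If $u$ separates $v$, then $S_X(u)=(-1)^{u(x)}$, and both signs are equally frequent because $x\notin\{0,v\}$. For $u\in\mathcal F_v$, we apply the identity $e^{\pm\beta}=(1+e^{\pm2\beta})/(2c)$ to the factor belonging to $x$. This gives
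\[\Phi_\beta(X)=\frac c2+\frac{\Phi_{2\beta}(Y^-)+\Phi_{2\beta}(Y^+)}{4c}.\]
Conversely, any two admissible sets $Y^-\subset Y^+$ of these sizes arise in this way from an admissible set of size $N$: take the inverse image of $Y^-$ and one point above $Y^+\setminus Y^-$. One such pair is
\[L((N-1)/2,m-1)\subset L((N+1)/2,m-1).\]
By induction, this pair maximizes both terms in the numerator. Since $X$ is extremal, $Y^+$ must then be equivalent to $L((N+1)/2,m-1)$.

As $N$ is odd, $(N+1)/2\le2^{m-2}$. So exactly one element of $L((N+1)/2,m-1)$ has last digit 1. Pulling this digit back to $V$, we get a non-constant function in $\mathcal F$ of weight at most 2 on $X$. This contradicts $a\ge3$.
\end{IEEEproof}

\section*{Proofs of Theorems \ref{mds} and \ref{proj}}

It is standard to express a weight distribution through the sizes of shortened subcodes and then to bound these sizes; see \cite{AB}. By choosing the positions adaptively, we can replace the length of the code by a number $\nu$ that may be much smaller.

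\begin{lemma}\label{expose}
Let $D$ be an $[n,K;q]$ code of minimum distance at least $d$. Let $1\le B_0\le B_1\le\cdots\le B_\nu$ be such that, for each $j$, we have $B_j\ge q^{K-\nu+j}$ and every linear code of length $j$ and minimum distance at least $d$ has at most $B_j$ words. Then, for $t\in[0,1]$,
\[A_D(t)\le\sum_{j=0}^{\nu}\binom{\nu}{j}t^j(1-t)^{\nu-j}B_j.\]
\end{lemma}
\begin{IEEEproof}
Keep each position independently with probability $t$, and discard it otherwise. Let $D'$ be the subcode of words that vanish at all discarded positions. The expected size of $D'$ is $A_D(t)$.

We examine positions in $\nu$ rounds. The \emph{current subcode} consists of the words that vanish at all positions found so far to be discarded. It always contains $D'$. In each round, examine the first unexamined position in the support of the current subcode. If there is none, toss instead an independent coin that shows ``kept'' with probability $t$. The number $j$ of rounds with outcome ``kept'' is binomially distributed with parameters $\nu$ and $t$.

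If no coin was tossed, each of the other $\nu-j$ rounds lowered the dimension by one, so the final subcode has $q^{K-\nu+j}$ words. If a coin was tossed, the support of the final subcode consists of positions that were examined and kept, so it has size at most $j$. In both cases $|D'|\le B_j$. Taking expectations proves the lemma.
\end{IEEEproof}

We first deduce Theorem~\ref{mds}.

\begin{IEEEproof}
Take $D=C^\perp$, $K=n-k$ and $B_j=q^{\max(0,j-d+1)}$. The conditions of Lemma~\ref{expose} hold by the Singleton bound, and (\ref{pue}) gives the inequality.

Let $0<t<1$. The support of $D$ has at least $\nu$ positions, again by the Singleton bound. Suppose that it has more. With positive probability, its first $\nu$ positions are kept and the others are discarded. Then $j=\nu$ and $|D'|<q^K=B_\nu$, so the inequality is strict.

If the support has exactly $\nu$ positions, then $D$ is an MDS code padded with zeros. Any $j$ of these positions then support exactly $B_j$ words, and equality holds. The dual of an MDS code is MDS, which gives the stated form of $C$. For $\nu\le q+1$, a (possibly extended) Reed--Solomon code has the required parameters.
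\end{IEEEproof}

Next we deduce Theorem~\ref{proj}.

\begin{IEEEproof}
Take $D=C^\perp$, $d=3$ and $B_j=q^j/(1+(q-1)j)$. This sequence is non-decreasing. The other conditions of Lemma~\ref{expose} follow from the sphere-packing bound and from $1+(q-1)\nu\le q^\rho$. Since $qt+1-t=q(1-p)$,
\[q^{k-n}A_D(t)\le q^{\rho-\nu}\sum_{j=0}^{\nu}\binom{\nu}{j}\frac{(qt)^j(1-t)^{\nu-j}}{j+1}\le\frac{q^\rho(1-p)^{\nu+1}}{(\nu+1)t}.\]
The minimality of $\rho$ gives $q^{\rho-1}\le(q-1)(\nu+1)$, and the upper bound follows from (\ref{pue}).

For the lower bound, note that $\rho\le k$, because $n\le(q^k-1)/(q-1)$. Also, a projective $[\nu,\rho;q]$ code exists, because $\rho\le\nu\le(q^\rho-1)/(q-1)$. Its direct sum with $F_q^{k-\rho}$ is a projective $[n,k;q]$ code. For this code, the received word is a codeword whenever the first $\nu$ symbols arrive correctly.
\end{IEEEproof}

\section*{On earlier bounds and the remaining cases}

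In a later paper \cite{KL2}, Kl{\o}ve and Luo gave an improved bound on $A_C(z)$ for codes of minimum distance at least 3. We have not been able to consult its text, and the case $d=3$ of Theorem~\ref{mds} may overlap with it. For binary codes of minimum distance at least 3, no bound in terms of length and dimension can be smaller than the dual form of Theorem~\ref{main}~a), since that bound is always attained.

The closest result to Theorem~\ref{sets} that we know is due to Huczynska, Rakhmonov and Yip \cite[Theorem 1.5]{HRY}. It implies that, for each $j\ge2$, the segment $I_N$ has the most $j$-tuples with sum zero among all $N$-subsets of $F_2^m$. In the linear case the number of these tuples in $X$ is $\E S_X^j$. In the affine case the even moments are the same and the odd ones vanish. Expanding the exponential therefore gives $\Phi_\beta(X)\le\Phi_\beta(I_N)$. So the inequalities in Theorem~\ref{main} follow from their work when the length is exponential in the dimension, namely $n\ge2^{k-1}$ in a) and $n>2^{k-2}$ in b). For all shorter codes, $I_N$ does not span $V$. The resulting bound on $A_C(z)$ is then at least 2 at $z=0$, whereas $A_C(0)=1$. Cases 2--4 of our proof give the exact answer in that range.

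We do not obtain the exact maximum for all projective codes when $q\ge3$. Such a result would settle the cap problem in $PG(k-1,q)$. Indeed, if the columns of $C$ form a point set $P$ with $\tau(P)$ collinear triples, then $A_{C^\perp}(t)=1+(q-1)\tau(P)t^3+O(t^4)$. The polynomial $\binom{x}{3}+\binom{q+1-x}{3}$ is quadratic in $x$. Summing it over all lines, with $x$ the number of points of $P$ on the line, shows that $\tau(P)+\tau(P^c)$ depends only on $n$, $k$ and $q$. Also, $P$ spans the space whenever $|P^c|<q^{k-1}$. Hence the exact maximum for small $t$ would decide, for every size below $q^{k-1}$, whether some set of that size has no three points collinear.

For binary codes of dual distance at least 4, we leave open whether the bound in Theorem~\ref{main}~b) holds without the assumption on the all-one word.

\end{document}
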